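# The minimum convergence time of strongly convex federated learning at high accuracy

Claude

*Autonomous unpublished manuscript*

**In wireless federated learning (FL), device selection, quantization, and resource allocation jointly determine the training time. We find the leading constant of the least possible time as the target error $\varepsilon$ tends to zero. The losses are strongly convex with uniformly continuous Hessians, the dimension $d$ and the number $U$ of devices are fixed, and the downlink is free. Heterogeneity is described by known, generic, nested subspaces near which the device gradients lie. While the gradients have $k\ge2$ degrees of freedom at the current error level, the model can gain $C_k/d$ binary digits of accuracy per second. Here $C_k$ is the largest total uplink rate that remains after the $k-1$ highest device rates are discarded. A quasi-Newton method with aligned modulo quantizers approaches this speed. No algorithm is faster if the losses are mixtures of $k$ latent losses, if there is one resource block, or if the network is symmetric. For arbitrary networks, no algorithm using $\varepsilon^{-o(1)}$ local derivative evaluations is faster, provided that the Hessian continuity requirement is weaker than every Hölder condition. We also determine the optimal time for plain averaging, which can be smaller by a factor approaching $U-1$.**

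federated learning | convergence time | lattice quantization | interference alignment

> **Significance.** FL systems usually exploit redundancy among devices by letting only a few of them transmit. In the high-accuracy regime studied here, it can be about $U/4$ times faster to collect a few suitably chosen bits from every device. Matching lower bounds identify which devices should transmit, how much each should send, and how these choices should change during training.

In FL, edge devices train a common model by repeatedly uploading updates to a central controller (CC). Chen et al. (1) argued that the relevant cost is elapsed time. They reduced it by combining probabilistic device selection, dithered lattice quantization (2), and resource block (RB) allocation. Their convergence theorem assumes uniform selection and bounds the error after a given number of iterations. It leaves open how short the training time can be when all three components are chosen freely.

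Lower bounds on the bits needed for distributed optimization go back to Tsitsiklis and Luo (3), and were developed for many devices by Korhonen and Alistarh (4). Order-optimal bounds are also known for restricted classes of compressed gradient methods (5, 6). These results do not identify leading constants or the value of partial redundancy among devices. Yang et al. (7) exploit such redundancy through a Berger–Tung achievability bound for one aggregation step. Structured codes can improve on that bound (8, 9), and for two Gaussian sources they are optimal to within a constant gap (10). To our knowledge, no earlier work gives matching leading constants for training with many partially redundant devices.

This article gives such constants under the assumptions stated in Theorem 1. The lower bounds allow arbitrary interaction and adaptive scheduling. They also separate training from source coding. When fixed vectors are averaged, a slow device can send its fine digits from the start. In training, it may first have to learn where to evaluate its gradient.

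Several ingredients are borrowed. The fraction $1/(U-k+1)$ is the cut-set value for repairing a storage code (11). Our quantizer combines Körner–Marton coding (8, 9), asymptotic alignment for repair (12), and real interference alignment (13). Its closest relative is the scheme of Con and Tamo (14), which asymptotically attains the cut-set value for almost all two-dimensional Reed–Solomon codes over prime fields and for certain higher-dimensional ones. The layered region in Theorem 2 resembles that of multilevel diversity coding (15). The hard losses in Theorem 1(c) encode pointer chasing (16).

## Time-Optimal FL

**Learning Model.** Device $i\in[U]$ holds a loss $f_i:\mathbb R^d\to\mathbb R$. The CC seeks the minimizer $b^*$ of $F=\sum_i\alpha_if_i$, where $\alpha_i>0$ and $\sum_i\alpha_i=1$. Logarithms are binary, and $L=\log(1/\varepsilon)$.

Fix $0<\mu<1<\beta$ and a continuous, concave, nondecreasing function $\omega$ with $\omega(0)=0$. We assume that, for all $i,b,b'$,

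$$\mu I\preceq\nabla^2f_i(b)\preceq\beta I,\qquad \|\nabla f_i(0)\|\le1,\qquad \|\nabla^2f_i(b)-\nabla^2f_i(b')\|\le\omega(\|b-b'\|).\qquad[1]$$

A *heterogeneity profile* consists of subspaces $E_1\subset\dots\subset E_m\subseteq\mathbb R^U$ and exponents $0=a_0<a_1<\dots<a_m=1$. The subspaces contain the all-ones vector $\mathbf 1$ and have dimensions $2\le k_1<\dots<k_m$. For every point $b$, coordinate $n$, and layer $l$, we require

$$\operatorname{dist}\big((\partial_nf_1(b),\dots,\partial_nf_U(b)),\,E_l\big)\le\varepsilon^{a_l}.\qquad[2]$$

Thus, at resolutions between $\varepsilon^{a_{l-1}}$ and $\varepsilon^{a_l}$, the gradients have $k_l$ degrees of freedom across devices. Write $\lambda_l=a_l-a_{l-1}$. The profile is known to all parties.

Unrestricted heterogeneity is the case $m=1$, $E_1=\mathbb R^U$. Another example is the mixture model $f_i=\sum_{j=1}^kA_{ij}\varphi_j$, with unknown latent losses $\varphi_j$ and a row-stochastic matrix $A$ of rank $k$ (17). It has $m=1$, with $E_1$ the column space of $A$.

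**Communication Model.** As in ref. 1, there are $R$ orthogonal RBs, and device $i$ has rate $c_{ir}>0$ on RB $r$. Time sharing among assignments gives the rate region

$$\mathcal C=\Big\{\rho\in\mathbb R_+^U:\ \rho_i\le\sum_r\chi_{ir}c_{ir}\ \text{ for some }\chi\ge0\text{ with all row and column sums at most }1\Big\}.$$

The general results use only that $\mathcal C$ is compact, convex, downward closed, and has nonempty interior.

An algorithm is a sequence of uplink bits. Computation and broadcasting are free, so each bit becomes public, as does a random seed. The sender and time of the next bit are determined by the public history. Its value may also depend on the sender's loss. In any interval of length $t$, the vector of bit counts is at most $t\rho+\mathbf 1$ for some $\rho\in\mathcal C$. This allows any selection rule, quantizer, local training procedure, and adaptive RB allocation.

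An algorithm is *$\varepsilon$-accurate in time $T$* if it stops by time $T$ and its output satisfies $\mathbb E\|\hat b-b^*\|^2\le\varepsilon^2$ on every admissible instance. It *uses $q$ oracle calls* if each device accesses its loss only by evaluating it and its derivatives at no more than $q$ adaptively chosen points. Access is unrestricted unless stated otherwise. In all limits, only $\varepsilon$ varies.

**Device Selection and Resource Allocation.** Let $S_k(\rho)$ be the sum of the $U-k+1$ smallest entries of $\rho$. Define

$$C_k=\max_{\rho\in\mathcal C}S_k(\rho),\qquad\qquad T^*=\sum_{l=1}^m\frac{\lambda_l}{C_{k_l}}.\qquad[3]$$

Computing $C_k$ is a linear program. While the error is in layer $l$, our method uses an allocation attaining $C_{k_l}$. No reports of gradient norms are needed.

**Aligned Model Compression.** For a $k$-dimensional subspace $E\ni\mathbf 1$, let $E^0=\{x\in E:\alpha\cdot x=0\}$. We call $E$ *generic* if it has two properties.

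- **(G1)** For every set $J$ of $k-1$ devices, $x\mapsto x_J$ is a bijection from $E^0$ to $\mathbb R^J$.
- **(G2)** There are an invertible diagonal matrix $D$ and a field $\mathbb K\subseteq\mathbb R$ such that $DE^0$ has a basis in $\mathbb K^U$, and $u\cdot D\mathbf 1\ne0$ for every nonzero $u\in\mathbb K^U$ orthogonal to $DE^0$.

**Lemma 1.** *For every $\alpha$, the space $\mathbb R^U$ is generic, and so is almost every $k$-dimensional subspace containing $\mathbf 1$, for $2\le k<U$.*

In particular, a mixture model is almost surely generic if the rows of $A$ have a joint density, as independent Dirichlet rows do.

**Lemma 2.** *Let $E$ be generic of dimension $k$, let $\rho\ge0$ satisfy $S_k(\rho)\ge1$, and let $\eta>0$. There is $K\ge1$ such that, for every $H\ge1$, there are deterministic encoders and a decoder with the following property. Device $i$ encodes a real number $x_i$ in at most $(1+\eta)\rho_i\log H+K$ bits. If $\operatorname{dist}(x,E)\le1$ and the decoder already knows $\alpha\cdot x$ to within $H$, it recovers $\alpha\cdot x$ to within $K$.*

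The idea is visible for $k=2$, where $x_i=y+we_i$ and $y=\alpha\cdot x$. For a common multiplier $t$, device $i$ quantizes $tx_i/e_i$ modulo 1. Every message contains the same unwanted term $tw$. Differences of $j$ messages therefore give $j-1$ measurements of $y$ alone.

**Convergence Analysis.** The main result identifies $T^*$ as the optimal constant.

**Theorem 1.** *Assume Eqs. **1** and **2**, with every $E_l$ generic.*

*(a) For every $\eta>0$, a deterministic algorithm using $O(L)$ oracle calls is $\varepsilon$-accurate in time $(1+\eta)\,dLT^*+O(1)$.*

*(b) Suppose that $m=1$, or $R=1$, or $\mathcal C$ is invariant under permutations of the devices. Then every $\varepsilon$-accurate algorithm needs time at least $(1-o(1))\,dLT^*$.*

*(c) Suppose that $\omega(t)=t^{o(1)}$ as $t\to0$. Then, for every network and profile, every $\varepsilon$-accurate algorithm using $\varepsilon^{-o(1)}$ oracle calls needs time at least $(1-o(1))\,dLT^*$.*

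Part (c) applies, for example, when $\omega(t)=1/\log(1/t)$ near zero. Both lower bounds remain valid if the Hessian continuity assumption is dropped, since this only enlarges the class.

Part (b) follows from a result about *averaging*. This is the subclass $f_i(b)=\frac12\|b\|^2-\langle x_i,b\rangle$, for which $b^*=\sum_i\alpha_ix_i$. Define

$$T^\circ=\min\Big\{t:\ \sum_l\lambda_l\rho^{(l)}\in t\,\mathcal C\ \text{ for some }\rho^{(l)}\ge0\text{ with }S_{k_l}(\rho^{(l)})\ge1\Big\}.\qquad[4]$$

**Theorem 2.** *For averaging under Eqs. **1** and **2**, with every $E_l$ generic, the least time of an $\varepsilon$-accurate algorithm is $(1+o(1))\,dLT^\circ$. This time is attained with one message per device and no feedback.*

Eq. **4** lets different layers be transmitted concurrently, whereas Eq. **3** adds their durations. Theorem 1(c) shows that, under its assumptions, this overlap is impossible in training. All proofs are in *Materials and Methods*. The lower bounds use (G1) but not (G2).

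**Extensions.** The constants hidden in Theorem 1(a) can be very large, and we make no claim about low accuracy or growing dimension. For Hölder-continuous Hessians, or unlimited oracle calls, we show only that the optimal constant lies between $T^\circ$ and $T^*$. Finding it when these differ, and learning the profile during training, are left open. Some arithmetic condition is needed in Lemma 2, as an example after its proof shows.

## Results

The following examples evaluate the theorems. Device rates are ordered as $c_1\ge\dots\ge c_U$.

**One Shared RB.** The decomposition in Eq. **5** below gives

$$\frac1{C_k}=\min_{k\le j\le U}\ \frac{1/c_1+\dots+1/c_j}{j-k+1}.$$

To leading order, it is optimal to select the $j$ fastest devices and have each send a fraction $1/(j-k+1)$ of an update. The minimizing $j$ is recomputed as training enters each new layer.

**Dedicated RBs.** With $U$ identical RBs, $C_k=c_k+\dots+c_U$. For $k=U$, the slowest device sets the pace. For smaller $k$, the rates of the slow devices add up.

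**Mixtures in a Symmetric Network.** With $R\le U$ RBs and a common rate $c$, we have $C_k=Rc(U-k+1)/U$. By (G1), fewer than $k$ whole gradients do not determine the average. Uploading $k$ of them corresponds to the speed $Rc/k$. Alignment is faster by the factor $k(U-k+1)/U$, which is about $U/4$ at $k=U/2$. For the $U=15$ devices of ref. 1 and $k=5$, the factor is $11/3$.

**Training Versus Averaging.** Convexity of $\mathcal C$ gives $T^\circ\le T^*$. Eq. **4** gives $\lambda_l\le T^\circ C_{k_l}$ for each $l$, so $T^*\le mT^\circ\le(U-1)T^\circ$.

The last factor is sharp. Take dedicated RBs with $c_1=c_2$ and $c_k=\zeta^k$ for $k\ge2$. Use one layer for each dimension $k=2,\dots,U$, with width $tc_k$, where $t$ makes the widths sum to 1. Assigning that layer to the first $k$ devices gives $T^\circ\le t/(1-\zeta)$. On the other hand, $T^*\ge(U-1)t(1-\zeta)$. The ratio tends to $U-1$ as $\zeta\to0$.

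## Materials and Methods

**Proof of Lemma 1.** For $E=\mathbb R^U$, (G1) follows from $\alpha_i>0$, and (G2) holds with $D=\operatorname{diag}(\alpha)$ and $\mathbb K=\mathbb Q$.

Let $k<U$ and $s=U-k+1\ge2$. Condition (G1) excludes finitely many proper algebraic subsets, so it remains to prove (G2).

Consider $B\in\mathbb R^{U\times s}$ and $t\in\mathbb R^{s-1}$. Put $e=B\binom1t$, and let $\mathbb K$ be the countable field generated by the entries of $B$. For almost every $B$, the affine functions $e_i(t)$ have distinct hyperplanes as zero sets. Their reciprocals then have distinct poles and are linearly independent. Hence, for almost every $(B,t)$,

$$\sum_iu_i\alpha_i/e_i\ne0\quad\text{for all nonzero }u\in\mathbb K^U.$$

Let $B'$ consist of the last $s-1$ columns of $B$. Set $D=\operatorname{diag}(\alpha_i/e_i)$ and $G=DB'$. The map $(B,t)\mapsto(G,e,t)$ is a diffeomorphism between open sets of full measure. By Fubini's theorem, almost every $G$ arises from some $(B,t)$ with the displayed property.

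For such $G$, let $E^0$ be the orthogonal complement of the column space of $[\alpha,G]$. Then $(DE^0)^\perp$ is the column space of $[e,B']$, which equals that of $B$. Thus $DE^0$ has a basis over $\mathbb K$, and (G2) holds. A Gaussian $G$ makes $E^0$ uniformly distributed among the $(k-1)$-dimensional subspaces of $\alpha^\perp$, which proves the claim. ∎

**Proof of Lemma 2.** Relabel the devices so that $\rho_1\ge\dots\ge\rho_U$. Put $\rho_{U+1}=0$ and $w_j=\rho_j-\rho_{j+1}$. Then

$$\sum_{j=k}^Uw_j\mathbf 1_{[j]}\le\rho,\qquad\sum_{j=k}^U(j-k+1)w_j=S_k(\rho)\ge1.\qquad[5]$$

*Alignment.* For each $j\ge k$, genericity provides $u^{(j)}\in\mathbb K^U$ that is orthogonal to $DE^0$, is supported on $[k-1]\cup\{j\}$, and has $j$th entry 1. By (G2), the numbers $\gamma_j=u^{(j)}\cdot D\mathbf 1$ are linearly independent over $\mathbb K$. Write $y=\alpha\cdot x$. The linear form $u^{(j)}\cdot Dx-\gamma_jy$ vanishes on $E$, so it is bounded when $\operatorname{dist}(x,E)\le1$.

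Let $\Lambda_n\subset\mathbb K$ be the additive group generated by the monomials of degree at most $n$ in the entries of the $u^{(j)}$. It is free, and its rank grows at most polynomially in $n$. We may therefore choose $n$ so that the ranks $\ell,\ell'$ of $\Lambda_n,\Lambda_{n+1}$ satisfy $\ell'<(1+\eta)\ell$. Fix bases $(\xi_r)$ and $(\xi'_s)$ of these two groups. Every product $\xi_ru_i^{(j)}$ is an integer combination of the $\xi'_s$.

*Messages.* Let $Q$ be a power of 2. The *block* of device $i$ with multiplier $t\in[0,1/Q]$ consists of the $\ell'$ residues

$$\operatorname{round}(Qt\,\xi'_sD_{ii}x_i)\bmod Q.$$

These determine each $t\xi'_sD_{ii}x_i$ modulo 1 to within $1/(2Q)$.

Suppose that devices $1,\dots,j$ send blocks with the same $t$. Integer combinations then give $t\theta y$ modulo 1, to within $B/Q$, for every

$$\theta\in\Theta_j=\{\xi_r\gamma_i:\ r\le\ell,\ k\le i\le j\}.$$

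The constant $B$ does not depend on $Q$, $t$, or $x$, and we take $B\ge\max|\theta|$. The $(j-k+1)\ell$ elements of $\Theta_j$ are linearly independent over $\mathbb Q$. Fix $Q>7B$ so large that

$$\ell'\log Q\le(1+\eta)\,\ell\log\frac Q{7B}.$$

*Choice of multipliers.* Say that $(t,j)$ *misses* an integer $z$ if $t\theta z$ is within $3B/Q$ of an integer for all $\theta\in\Theta_j$. The Kronecker–Weyl theorem states that a line whose direction has rationally independent coordinates is equidistributed on the torus. For uniform $t$, the probability of missing $z$ therefore tends to $(6B/Q)^{|\Theta_j|}$ as $z\to\infty$. Choose a positive integer $z_0$ such that it is at most $(7B/Q)^{|\Theta_j|}$ for all $z\ge z_0$ and all $j$.

For each $j\ge k$, draw

$$\Big\lceil\frac{w_j\log(4H)}{\ell\log(Q/(7B))}\Big\rceil$$

independent multipliers, to be used by devices $1,\dots,j$. By Eq. **5**, all of them miss a given $z\ge z_0$ with probability at most $1/(4H)$. By a union bound, we can fix the multipliers so that no integer in $[z_0,2H+1]$ is missed by all of them. Eq. **5** also shows that device $i$ sends at most $(1+\eta)\rho_i\log(4H)+U\ell'\log Q$ bits.

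*Decoding.* Return the least $\hat y$ in the known interval that agrees with all measurements to within $B/Q$. The true $y$ is a candidate. The integer nearest to $|y-\hat y|$ is at most $2H+1$ and is missed by every multiplier. Hence $|y-\hat y|\le z_0$. ∎

*Why (G1) alone is insufficient.* Let $\alpha=(\frac13,\frac16,\frac12)$, and let $E^0$ be spanned by $e=(-3,3,1)$. On $E$, the numbers $z_i=x_i/e_i$ satisfy $z_2=(z_1+z_3)/2$ and $y=\frac34(z_3-z_1)$.

Consider integer pairs $(z_1,z_3)\in[0,H]^2$ and encoders with error at most $K$. Pairs with identical messages have only $O(K)$ possible differences $z_3-z_1$. If $(z_1,z_3)$ and $(z_1+\Delta,z_3+\Delta)$ have identical messages, then so do $(z_1,z_3+\Delta)$ and $(z_1+\Delta,z_3)$. This forces $\Delta=O(K)$. Each message triple thus covers $O(K^2)$ pairs, so $2\log H-O(\log 2K)$ bits are necessary. A generic plane needs only about $\frac32\log H$.

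**Proof of Theorem 1(a).** Choose $\rho^{(l)}$ with $S_{k_l}(\rho^{(l)})=1$ and $C_{k_l}\rho^{(l)}\in\mathcal C$. Let $K$ be valid in Lemma 2, with tolerance $\eta/2$, for all pairs $(E_l,\rho^{(l)})$ and for $(\mathbb R^U,\mathbf 1)$. Fix a small $\delta\in(0,1)$, and then $r_0>0$ with $\sqrt d\,\omega(3r_0)\le\mu\delta/8$.

*Initialization.* We have $\|b^*\|\le1/\mu$, and the local gradients are uniformly bounded on bounded sets. The devices upload finely quantized gradients on a fixed, sufficiently fine grid. The grid point $b_0$ with the smallest estimated global gradient satisfies $\|b_0-b^*\|\le r_0$.

Quantized gradient differences at $b_0$, with step $r_0$, then give a matrix $W$ such that

$$\|W-\nabla^2F(b)\|\le\mu\delta/4\quad\text{whenever }\|b-b^*\|\le r_0.$$

In particular, $\|W^{-1}\|\le2/\mu$. The cost of this phase does not depend on $\varepsilon$.

*Iteration.* Suppose that $\|b_t-b^*\|\le r_t:=\delta^tr_0$. Set

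$$s_t=\frac{\mu\delta r_t}{4K\sqrt d},\qquad H=\frac{4K\beta\sqrt d}{\mu\delta}.$$

Choose the least $l$ with $\varepsilon^{a_l}\le s_t$, or use $(\mathbb R^U,\mathbf 1)$ if there is none. For each coordinate $n$, apply Lemma 2 to $x_i=\partial_nf_i(b_t)/s_t$. Its hypotheses hold by Eq. **2** and because $|\alpha\cdot x|\le\beta r_t/s_t=H$.

The CC obtains $g_t$ with $\|g_t-\nabla F(b_t)\|\le\mu\delta r_t/4$ and sets $b_{t+1}=b_t-W^{-1}g_t$. Then

$$\|b_{t+1}-b^*\|\le\frac2\mu\Big(\|W(b_t-b^*)-\nabla F(b_t)\|+\|\nabla F(b_t)-g_t\|\Big)\le\delta r_t.$$

The algorithm stops when $r_t\le\varepsilon$.

*Time.* Layer $l$ is used in at most $\lambda_lL/\log(1/\delta)+O(1)$ rounds, and only $O(1)$ rounds use no layer. A round in layer $l$ lasts at most

$$d\,(1+\eta/2)\log(1/\delta)/C_{k_l}+K',$$

where $K'$ does not depend on $\delta$. Taking $\delta$ small proves the bound. ∎

**Random Inputs for the Lower Bounds.** Both converses use scales $1=r_0>\dots>r_P=\varepsilon$. They are obtained by dividing each range $[\varepsilon^{a_l},\varepsilon^{a_{l-1}}]$ into $M$ equal geometric steps, where $M$ is fixed and $P=mM$. Stage $p$ is the step from $r_{p-1}$ to $r_p$.

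Given $\delta=\varepsilon^{o(1)}$ with $\delta\to0$, define

$$N_p=\Big\lfloor\frac{\delta r_{p-1}}{L^3r_p}\Big\rfloor,\qquad\Gamma_p=Lr_p\{0,\dots,N_p-1\}^d.$$

For a stage in layer $l$, we have $\log N_p=\lambda_lL/M-o(L)$.

An *entry* of this stage is a random $d\times U$ matrix whose $n$th row is $y_n\mathbf 1+w_n$. Its *pointer* $y$ is uniform on $\Gamma_p$. The $w_n\in E_l^0$ are independent of one another and of $y$, with density proportional to $\exp(-\|w_n\|/(Lr_pN_p))$. Column $x_i$ belongs to device $i$, and $\sum_i\alpha_ix_i=y$.

For small $\varepsilon$, three facts hold.

1. The entry has norm at most $\delta r_{p-1}$, except with probability $e^{-\Omega(L^2)}$. This follows from the exponential tail of $w_n$.

2. For some constant $K$, every $J$ with $|J|<k_l$, and every $\gamma$,
$$\Pr(y=\gamma\mid x_J)\le(K/N_p)^d.\qquad[6]$$
Indeed, if $|J|=k_l-1$, then $x_J$ and $y_n$ determine $w_n$ by (G1). Changing $y_n$ within its grid moves $w_n$ by $O(Lr_pN_p)$, which changes its density by a bounded factor. Smaller sets follow by averaging.

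3. Two sums $\sum_p\gamma_p$ with $\gamma_p\in\Gamma_p$ that first differ at stage $p$ are at least $(L-1)r_p$ apart. Indeed, the later grids have total diameter at most $r_p$.

The instances built below are admissible with probability $1-o(1)$. On other inputs, we extend the algorithm arbitrarily while enforcing its time and oracle budgets.

**Proof of Theorem 2.** *Achievability.* Take optimal vectors in Eq. **4**. For each coordinate and each layer $l$, apply Lemma 2 to $(E_l,\rho^{(l)})$ in units of $\varepsilon^{a_l}$, with $H=K\varepsilon^{-\lambda_l}$. The CC decodes the layers in order, each using the preceding estimate, and reaches error $K\varepsilon$ per coordinate.

One more application, with $E=\mathbb R^U$ and $H=K^2\sqrt d$, reduces the error to $\varepsilon/\sqrt d$. The encoders do not use the estimates, so all messages can be sent together. The time is $(1+\eta)dLT^\circ+O(1)$, and $\eta$ is arbitrary.

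*Converse.* Take $M=1$ and $\delta=1/L$. Let $x$ be the sum of independent entries $x^{(1)},\dots,x^{(m)}$, with pointers $y^{(l)}$. By fact 1, the instance is admissible with probability $1-o(1)$. Its minimizer is $\sum_ly^{(l)}$. By fact 3 and Markov's inequality, the transcript $\Pi$ determines all pointers with probability $1-o(1)$.

All entropies below are also conditioned on the seed. Let $\Pi_{t,i}$ equal the $t$th bit if device $i$ sends it, and a blank otherwise. For side information $\mathcal G$, define

$$h_i(\mathcal G)=\sum_t\mathsf H(\Pi_{t,i}\mid\Pi_{<t},\mathcal G).$$

Each $h_i$ is nonincreasing as $\mathcal G$ grows, and it vanishes if $\mathcal G$ determines $x_i$. Moreover, $\sum_ih_i(\mathcal G)=\mathsf H(\Pi\mid\mathcal G)$. Finally, $h_i(\emptyset)$ is at most the expected number of bits sent by device $i$.

For $J\subsetneq[U]$, put $k=|J|+1$. Let $\mathcal G_J$ reveal the $J$-columns of all entries, together with the whole of every entry with $k_l<k$. Let $\mathcal G'_J$ also reveal the entry with $k_l=k$, if one exists. Eq. **6** and Fano's inequality give

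$$\sum_i\big[h_i(\mathcal G_J)-h_i(\mathcal G'_J)\big]=I(\Pi;\mathcal G'_J\mid\mathcal G_J)\ge\nu_k,\qquad[7]$$

where $\nu_{k_l}=(1-o(1))d\lambda_lL$ and all other $\nu_k$ are zero.

Call a vector *$s$-decomposable* if it is a sum $\sigma^{(1)}+\dots+\sigma^{(s)}$ of nonnegative vectors such that any $j$ coordinates of $\sigma^{(j)}$ sum to at least $\nu_{U-j+1}$. Increasing coordinates preserves this property.

**Lemma 3.** *Let $h$ have more than $s$ coordinates. If deleting a largest coordinate leaves an $s$-decomposable vector, then $h$ is $s$-decomposable.*

*Proof.* Choose a decomposition of the shortened vector that minimizes $\sum_j\|\sigma^{(j)}\|^2$. Let $i$ index the largest remaining coordinate of $h$.

Suppose that $\sigma_i^{(j)}<\sigma_{i'}^{(j)}$ for some $j,i'$. Since $h_i\ge h_{i'}$, some $j'$ has $\sigma_i^{(j')}>\sigma_{i'}^{(j')}$. Move a small amount from $i'$ to $i$ in $\sigma^{(j)}$, and the same amount from $i$ to $i'$ in $\sigma^{(j')}$. Each new vector is a convex combination of the old one and a permutation of it, so the constraints persist. The sum of squares decreases, which is a contradiction.

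Thus every $\sigma^{(j)}$ is largest at $i$. Copy these largest values into the deleted coordinate. This preserves all constraints, and the copied values total $h_i$, which is at most the deleted value. ∎

We now show, by induction on $s=|J^c|$, that $h(\mathcal G_J)$ restricted to $J^c$ is $s$-decomposable. The difference $h(\mathcal G_J)-h(\mathcal G'_J)$ is nonnegative and supported on $J^c$. By Eq. **7**, it can serve as $\sigma^{(s)}$. This settles $s=1$.

For $s>1$, let $i$ index a largest coordinate of $h(\mathcal G'_J)$ in $J^c$. On $J^c\setminus\{i\}$, this vector dominates $h(\mathcal G_{J\cup\{i\}})$, which is $(s-1)$-decomposable by induction. By Lemma 3, $h(\mathcal G'_J)$ is $(s-1)$-decomposable on $J^c$. Adding $\sigma^{(s)}$ completes the step.

For $J=\emptyset$, we obtain $h(\emptyset)\ge\sum_l\nu_{k_l}\rho^{(l)}$ with $S_{k_l}(\rho^{(l)})\ge1$. By convexity of $\mathcal C$, an algorithm running in time $T$ has $h(\emptyset)\le T\rho+\mathbf 1$ for some $\rho\in\mathcal C$. Hence $T\ge(1-o(1))dLT^\circ$. ∎

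**Proof of Theorem 1(b).** By Theorem 2, it suffices to show that $T^\circ\ge T^*$. For $m=1$, the two definitions agree. The hard instance is then an exact mixture, since its rows lie in $E_1$.

For $R=1$, the time needed to deliver a vector of bit counts is linear in that vector, so Eq. **4** separates over the layers.

For symmetric $\mathcal C$, average a solution of Eq. **4** over all permutations. It remains feasible because $S_k$ is concave and symmetric. Every $\rho^{(l)}$ becomes a multiple of $\mathbf 1$, and the delivery times again add. ∎

**Proof of Theorem 1(c).** Fix $M\ge2$ and take $\delta=\min\{1,\omega(\varepsilon)\}/L$.

*The losses.* Form a tree whose nodes at depth $p$ are the sequences $v=(\gamma_1,\dots,\gamma_p)\in\Gamma_1\times\dots\times\Gamma_p$. Node $v$ has center $o_v=\sum_j\gamma_j$ and a closed ball $B_v$ of radius $2r_p$ about it. Balls at the same depth are disjoint by fact 3. For small $\varepsilon$, the ball of each child of $v$ lies within distance less than $r_p$ of $o_v$.

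Give each node at depth $p<P$ an independent entry $x(v)$ of stage $p+1$. Following the pointers from the root defines the *true path* $v_0,\dots,v_P$.

Let $\psi$ be smooth, equal to 1 on the unit ball, and supported in the open ball of radius 2. Writing $|v|$ for depth, set

$$f_i(b)=\tfrac12\|b\|^2-\sum_{|v|<P}\psi\Big(\frac{b-o_v}{r_{|v|}}\Big)\langle x_i(v),\,b-o_v\rangle.\qquad[8]$$

There are $O(\varepsilon^{-d})$ nodes, so with probability $1-o(1)$ all entries obey fact 1. On this event, a term at depth $p$ has first, second, and third derivatives of sizes $O(\delta r_p)$, $O(\delta)$, and $O(\delta/\varepsilon)$. At most $P$ terms are active at any point. Consequently $\nabla^2f_i=I+O(\delta)$, $\nabla f_i(0)=O(\delta)$, and

$$\|\nabla^2f_i(b)-\nabla^2f_i(b')\|\le O(\delta)\min\{1,\|b-b'\|/\varepsilon\}\le\omega(\|b-b'\|),$$

where the last step uses concavity of $\omega$. This proves Eq. **1**.

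The quadratic term and the stages in layers up to $l$ contribute vectors in $E_l$ to Eq. **2**. Later stages contribute $O(\delta\varepsilon^{a_l})$. Thus Eq. **2** also holds.

Near $o_{v_P}$, only the terms on the true path are active, and their cutoffs equal 1. There $\nabla F(b)=b-o_{v_P}$, so $b^*=o_{v_P}$.

*Progress.* Order all events by letting the devices make their oracle calls in turn between consecutive bits. A device *reaches depth $p$* when it first queries a point of $B_{v_p}$. All devices are deemed to have reached depth 0 at the start. Let $\tau_p$ be the first event at which some device reaches depth $p$. The balls are nested, so $\tau_0\le\tau_1\le\cdots$.

Let device 1 query the output at the end, and count this call in $q=\varepsilon^{-o(1)}$. By Markov's inequality, depth $P$ is reached with probability at least $3/4-o(1)$.

Call a bit *$p$-informed* if its sender has already reached depth $p$. Fix a layer $l$, which runs from depth $p_0$ to depth $p_1=p_0+M$, and put $n=d\lambda_lL/M$.

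**Lemma 4.** *Let $p_0\le p<p'\le p_1$, and let $G$ be a nonempty set of fewer than $k_l$ devices. With probability $1-o(1)$, no member of $G$ reaches depth $p'$ until the devices outside $G$ have sent $(p'-p)n-o(L)$ bits that are $p$-informed.*

*Proof.* Condition on the seed, on $v_p$, on all entries outside the subtree rooted at $v_p$, and on the $G$-columns of the entries inside it. The entries inside the subtree remain independent. By Eq. **6**, any given node equals $v_{p'}$ with probability at most $(K/N)^{d(p'-p)}$, where $N$ is the grid size in this layer.

The conditioned data, together with the string of $p$-informed bits sent from outside $G$, determine all queries made by $G$. To see this, simulate the algorithm. The losses of $G$ are known. Every other device can be simulated until it queries $B_{v_p}$, because the subtree does not affect its loss outside that ball. From then on, its bits are read from the string.

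There are fewer than $2^{Z+1}$ strings of length at most $Z$. Each yields at most $Uq$ queries by $G$, and each query lies in at most one ball of depth $p'$. The probability that $G$ reaches depth $p'$ after at most $Z$ such bits is therefore at most

$$2^{Z+1}Uq\,(K/N)^{d(p'-p)}.$$

Take $Z=\lfloor d(p'-p)\log(N/K)-\log q-\sqrt L\rfloor=(p'-p)n-o(L)$. ∎

The number of choices of $l,p,p',G$ does not depend on $\varepsilon$. For small $\varepsilon$, there is thus a run on an admissible instance that reaches depth $P$ and satisfies all conclusions of Lemma 4. Fix such a run.

*Counting bits in one layer.* Let $J$ be any set of $k_l-1$ devices. We claim that $J^c$ sends at least $(M-1)n-o(L)$ bits between $\tau_{p_0}$ and $\tau_{p_1}$.

Let $p^*$ be the largest $p\in\{p_0,\dots,p_1-1\}$ such that some member of $J$ reaches depth $p$ no later than $\tau_{p+1}$. If there is none, put $p^*=p_0-1$.

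- If $p^*>p_0$, apply Lemma 4 with $G=J$ and depths $p_0,p^*$. It shows that $J^c$ sends at least $(p^*-p_0)n-o(L)$ bits between $\tau_{p_0}$ and $\tau_{p^*+1}$.
- For each $p$ with $p^*<p<p_1$, apply Lemma 4 with depths $p,p+1$ to the single device that first reaches depth $p+1$. This is allowed because $k_l\ge2$. At least $n-o(L)$ bits that are $p$-informed are sent between $\tau_p$ and $\tau_{p+1}$. By maximality of $p^*$, none comes from $J$.

These sets of bits are disjoint, and adding their sizes proves the claim.

Since $J$ was arbitrary, the vector of bit counts between $\tau_{p_0}$ and $\tau_{p_1}$ has $S_{k_l}$ at least $(M-1)n-o(L)$. In an interval of length $t$, this quantity is at most $tC_{k_l}+U$. Layer $l$ therefore takes time at least

$$\Big(1-\frac1M\Big)\frac{d\lambda_lL}{C_{k_l}}-o(L).$$

The time intervals of different layers do not overlap. Summing gives $\liminf_{\varepsilon\to0}T/(dL)\ge(1-1/M)T^*$, and letting $M\to\infty$ completes the proof. ∎
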